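\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open Problem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Next}{\operatorname{Next}}

\title{Homomorphism Problems with an Unknown Maltsev Polymorphism\\ and an Implicit Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study list homomorphism problems for hypergraphs whose target is not written down. Each hyperedge has a list of allowed tuples, possibly exponentially long, and we may only ask whether a given word is a prefix of an allowed tuple.

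We prove that if the instance admits a Maltsev list polymorphism, then a deterministic algorithm finds a homomorphism, or shows that there is none, in time polynomial in both the size of the input hypergraph and the number of values per vertex. The polymorphism is not given and may differ from vertex to vertex. The statement of Kinne, Murali and Rafiey for explicit digraphs is the case of hyperedges of size two. As an application, we decide in polynomial time whether relations given by deterministic automata have a Maltsev polymorphism, with the alphabet part of the input.

We also show that the Maltsev condition is the exact limit for prefix queries. Every idempotent variety with a finite member that has no Maltsev term yields instances that need exponentially many of them.
\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
In a \emph{constraint satisfaction problem} (CSP) we look for values of variables such that certain tuples of variables land in prescribed relations. A ternary operation $h$ is \emph{Maltsev} if $h(a,b,b)=h(b,b,a)=a$ for all $a,b$. Solution sets of linear equations, and more generally cosets of subgroups, are closed under such an operation. Bulatov and Dalmau \cite{BD} solve the CSP in polynomial time when all relations are closed under one Maltsev operation. Their algorithm reads the table of the operation and the table of each relation. We want to do without both.

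Doing without the operation, when the domain is part of the input, is the \emph{uniformity} question. Chen and Larose \cite{CL} relate it to the \emph{meta-question} of recognizing the structures that have a Maltsev polymorphism. Kinne, Murali and Rafiey \cite{KMR} stated a positive answer to both in 2020, although Bodirsky and Wei\ss{} \cite{BW} still list them as open in 2026. Delic and Syed \cite{DS} have since announced a recognition algorithm for explicit structures. Zhuk \cite{Z26} solves Maltsev CSPs by an affine relaxation that does not use the operation, but its level grows with the domain.

Doing without the tables of the relations matters when the arities are unbounded. Chen and Grohe \cite{CG} studied succinctly given relations, and Bulatov, Gong, Khoussainov and Wang \cite{BGKW} studied relations given by automata. Kalampakas \cite{K} solves Maltsev constraints given by nondeterministic automata in polynomial time, provided that the operation is supplied.

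The closest earlier result is \cite[Lemma 6.3]{Hol}. It treats oracle constraints with unknown Maltsev operations on a growing number of sorts, in a setting where the domain size is a constant. Our task is to make the dependence on the domain size polynomial as well.

\paragraph{Graph Theory Motivation}
Given digraphs $G,H$ and lists $L(x)\subseteq V(H)$, the \emph{list homomorphism problem} asks for an arc-preserving map from $G$ to $H$ that sends each $x$ into $L(x)$. The hypothesis of \cite{KMR} is a \emph{Maltsev list polymorphism}: each list carries its own Maltsev operation, and these operations are compatible along the arcs of $G$. The main theorem there asserts that the problem is then solvable in time polynomial in $|G|$ and $|H|$, without access to the operations.

To apply this to a general CSP, one creates a vertex of $H$ for each allowed tuple of each constraint. A single parity equation in $r$ variables already creates $2^{r-1}$ vertices. We show that $H$ does not have to be built.

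\section{Our Results}

An instance consists of a hypergraph $\cG$, a list $L(v)$ of at most $d$ values for each vertex $v$, and a list $\cL(\alpha)$ of allowed tuples for each ordered hyperedge $\alpha$. Let $n$ be the number of vertices, and let $N$ be $n$ plus the sum of the sizes of the hyperedges. A \emph{prefix query} asks whether a given word begins some tuple of $\cL(\alpha)$, and an oracle answers it in one step. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Suppose it is given $\cG$, the vertex lists $L$, and prefix queries to $\cL$, for an instance that admits a Maltsev list polymorphism. Then in time $O((Nd)^C)$ it finds a homomorphism or correctly reports that none exists. The polymorphism is not part of the input.
\end{theorem}

The number of allowed tuples does not enter the bound. Prefix queries take polynomial time for tables, for nondeterministic automata, for context-free grammars, and for linear systems over finite fields. One instance may mix these descriptions. For digraphs we obtain the following.

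\begin{corollary}\label{cor:digraph}
Let $G,H$ be digraphs with lists $L$, where $V(H)\subseteq D^r$. Suppose there is a Maltsev list polymorphism that acts letter by letter, through unknown Maltsev operations $h_{x,i}$ on $D$ for $x\in V(G)$ and $i\le r$. Suppose we have prefix queries to each $L(x)$ and, for each arc $xy$ of $G$, to the set of arcs of $H$ from $L(x)$ to $L(y)$. Then the list homomorphism problem is solvable in time polynomial in $|G|$, $r$ and $|D|$.
\end{corollary}

Here $H$ may have $|D|^r$ vertices. The case $r=1$ is the main theorem of \cite{KMR}. Our proof uses no result of that paper. Our exponent is large, and we do not claim the bound $O(|G|^4|H|^5)$ stated there.

The hyperedges can be hidden too. A \emph{separation oracle} takes an assignment of list values to the vertices. It either confirms that this is a homomorphism or returns a violated hyperedge.

\begin{theorem}\label{thm:sep}
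Suppose an instance admits a Maltsev list polymorphism, and each hyperedge has a description of length at most $r$. Given only the vertex lists, a separation oracle and prefix queries, the instance can be solved in time polynomial in $n$, $d$ and $r$.
\end{theorem}

This answers the meta-question for the automatic constraint languages of \cite{BGKW} when the automata are deterministic. An automaton defines one relation for each length, namely its accepted words of that length.

\begin{theorem}\label{thm:rec}
Given a finite alphabet $D$ and deterministic finite automata over $D$, one can decide in polynomial time whether some Maltsev operation on $D$ preserves all the relations that they define, and find one if it exists.
\end{theorem}

Finally, the hypothesis of Theorem~\ref{thm:main} cannot be traded for a weaker idempotent one. Let $\cV$ be an idempotent variety, that is, a class of algebras defined by identities that include $f(x,\dots,x)=x$ for every operation $f$. In a \emph{$\cV$-instance}, the vertex lists can be made into members of $\cV$ so that every $\cL(\alpha)$ is closed under the operations. These operations are not given.

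\begin{theorem}\label{thm:lower}
Let $\cV$ be an idempotent variety. If every finite member of $\cV$ has a Maltsev term, then $\cV$-instances are solvable in polynomial time with prefix queries. Otherwise there is a constant $d$ such that deciding $\cV$-instances with $m+1$ vertices, two hyperedges and vertex lists of size $d$ takes at least $e^{m/d}/3$ prefix queries in the worst case, even for randomized algorithms with error at most $1/3$.
\end{theorem}

Several of our tools are borrowed. Frames and Lemma~\ref{lem:chain} come from \cite{BD}, and the name ``frame'' from \cite{DR}. The pruned prefix search in our function \textsc{Search} comes from the proof of \cite[Lemma 6.3]{Hol}, which also argues by bounding a number of failures. Passing to quotients and to their smaller blocks is familiar from the dichotomy algorithms \cite{B17,Z20}. Claim~\ref{cl:inspect} is an algorithmic form of the classical description of subdirect products of simple Maltsev algebras (see \cite{BS}). What gives the polynomial dependence on $d$ is that we never recurse into the blocks. We store a trial operation for the smaller blocks and use it to compute a trial operation for the larger ones.

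\section{Preliminaries and Notation}\label{sec:prelim}

\begin{definition}[instance, prefix query]
An \emph{instance} $(\cG,L,\cL)$ has a nonempty vertex set $V$ and a finite family of hyperedges $\alpha=(v_1,\dots,v_r)$, where $r\ge1$ depends on $\alpha$. Vertices may repeat within a hyperedge, and different hyperedges may have the same vertices. Each vertex has a list $L(v)$ with $|L(v)|\le d$. Each hyperedge has a list $\cL(\alpha)\subseteq L(v_1)\times\dots\times L(v_r)$. A \emph{homomorphism} is an $s\in\prod_v L(v)$ with $(s_{v_1},\dots,s_{v_r})\in\cL(\alpha)$ for every $\alpha$.

We write $\cL_i(\alpha)$ for the projection of $\cL(\alpha)$ to its first $i$ coordinates. A \emph{prefix query} asks whether a given word of length $i$, $1\le i\le r$, lies in $\cL_i(\alpha)$.
\end{definition}

\begin{definition}[Maltsev list polymorphism]
A \emph{Maltsev list polymorphism} is a family $h=(h_v)_{v\in V}$ of Maltsev operations $h_v:L(v)^3\to L(v)$ such that each $\cL(\alpha)$ is closed under $h$, applied coordinatewise.
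\end{definition}

When the hyperedges are the arcs $xy$ of a digraph and $\cL(xy)=A(H)\cap(L(x)\times L(y))$, this is the definition of \cite{KMR}.

In Sections \ref{sec:prelim}--\ref{sec:proofs}, an \emph{algebra} is a nonempty finite set with a Maltsev operation, always written $h$. A \emph{subalgebra} is a nonempty subset closed under $h$. Products carry the coordinatewise operation, and $\pr_i$ is the $i$-th projection.

\begin{definition}[coloring, congruence]
A map $\chi$ defined on an algebra $Q$ is a \emph{coloring} if $\chi(h(x,y,z))$ depends only on $\chi(x),\chi(y),\chi(z)$. The partition of $Q$ into color classes is then a \emph{congruence}, and the classes are its \emph{blocks}. A congruence is \emph{discrete} if all blocks are singletons, and \emph{full} if there is only one block.
\end{definition}

The set of colors $\chi(Q)$ is an algebra under the induced operation. Each block is a subalgebra, because $h(a,a,a)=a$. Projections are colorings, and so are tuples of colorings and restrictions of colorings to subalgebras.

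\subsection{From Digraphs and Automata to Prefix Queries}

We first derive the applications from Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:digraph}]
Take a vertex $(x,i)$ with list $D$ for each $x\in V(G)$ and $i\le r$. For each $x$ add the hyperedge $((x,1),\dots,(x,r))$ with list $L(x)$. For each arc $xy$ add the concatenation of the hyperedges of $x$ and $y$, whose list is the set of arcs from $L(x)$ to $L(y)$. The homomorphisms of this instance are the list homomorphisms from $G$ to $H$, and $(h_{x,i})$ is a Maltsev list polymorphism. Apply Theorem~\ref{thm:main}.
\end{proof}

For $r=1$ the letter-by-letter condition is no restriction, since a Maltsev operation on $L(x)$ extends to one on $D=V(H)$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Keep a set of hyperedges, initially empty, and solve the instance formed by them with Theorem~\ref{thm:main}. If it has no homomorphism, neither has the whole instance. Otherwise give the homomorphism to the separation oracle. Stop if it is confirmed. If not, add the returned hyperedge and repeat. The successive nonempty solution sets form a strictly decreasing chain of subalgebras of $\prod_vL(v)$. By Lemma~\ref{lem:chain} below, at most $nd^2$ hyperedges are added.
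\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We may assume that the automata are complete and have at most $s$ states each. We use the usual indicator instance (see \cite{CL}). Its vertex set is $D^3$ and all vertex lists are $D$. Hyperedges of size one force the value $a$ at $(a,b,b)$ and at $(b,b,a)$. For each automaton and any three accepted words $x,y,z$ of a common length $\ell$, $1\le\ell\le s^4$, there is a hyperedge $((x_i,y_i,z_i))_{i\le\ell}$. Its list consists of the accepted words of length $\ell$. Prefix queries are reachability questions.

For the separation oracle, let $g:D^3\to D$ be given, and check the hyperedges of size one directly. Then, as in \cite[Proposition 4.7]{K}, run four copies of each automaton on letters $a,b,c$ and $g(a,b,c)$. The operation $g$ violates some relation of the automaton exactly when we can reach a state in which the first three copies accept and the fourth rejects. A shortest path to such a state has length less than $s^4$, so it gives a violated hyperedge.

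This also shows that the homomorphisms are exactly the required operations. If one exists, it is a Maltsev list polymorphism of the instance, and Theorem~\ref{thm:sep} finds one within its time bound. So we run that algorithm with a clock, and accept only if it outputs a map that the separation oracle confirms.
\end{proof}

The tree of prefixes of an explicit relation is a deterministic automaton. Hence Theorem~\ref{thm:rec} includes the recognition of explicit Maltsev structures.

\section{Algorithm}\label{sec:alg}

In this section and the next, $h$ is a fixed Maltsev list polymorphism of the input. It is used in the analysis, and the algorithm has no access to it.

\paragraph{Preprocessing}
If some $L(v)$ or some $\cL_1(\alpha)$ is empty, we report that there is no homomorphism. From now on all lists are nonempty, so each $L(v)$ and each $\cL_i(\alpha)$ is an algebra. The algebra $\cL_0(\alpha)$ consists of the empty word.

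\paragraph{Rectangle Property}
We use this standard property in the following form.

\begin{lemma}[rectangle property]\label{lem:rect}
Let $\varphi,\chi$ be colorings of an algebra $Q$. For $t\in\varphi(Q)$ put $\chi_t=\{\chi(x): x\in Q,\ \varphi(x)=t\}$. Then
\begin{itemize}
\item[(a)] any two of the sets $\chi_t$ are equal or disjoint;
\item[(b)] the map $t\mapsto\chi_t$ is a coloring of $\varphi(Q)$ with at most $|\chi(Q)|$ colors;
\item[(c)] the sets $\chi_t$ are the blocks of a congruence of $\chi(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\varphi(x)=t$, $\varphi(y)=t'$ and $\chi(x)=\chi(y)$. If $\varphi(z)=t'$, then $u=h(x,y,z)$ has $\varphi(u)=t$ and $\chi(u)=\chi(z)$. So $\chi_{t'}\subseteq\chi_t$, and equality follows by symmetry.

For the other parts, note that $e_j\in\chi_{t_j}$ for $j=1,2,3$ implies $h(e_1,e_2,e_3)\in\chi_{h(t_1,t_2,t_3)}$. With (a) this gives (c). If moreover $\chi_{t_j}=\chi_{t'_j}$ for each $j$, the same element lies in $\chi_{h(t'_1,t'_2,t'_3)}$. With (a) this gives (b).
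\end{proof}

For $p\in\cL_{i-1}(\alpha)$ let $\Next_\alpha(p)=\{a:(p,a)\in\cL_i(\alpha)\}$. This set is computed with at most $d$ prefix queries. By part (b), applied to $Q=\cL_i(\alpha)$, the map $\Next_\alpha$ is a coloring of $\cL_{i-1}(\alpha)$ with at most $d$ colors.

\paragraph{Frames}
Let $Q$ be a subalgebra of $B_1\times\dots\times B_m$, where $m\ge 1$ and $|B_i|\le d$. For $x\in Q$, let $Q[x,i]$ be the set of members of $Q$ that agree with $x$ before position $i$. Thus $Q[x,1]=Q$ and $Q[x,m+1]=\{x\}$.

\begin{definition}[fork, frame]
A \emph{fork} of $Q$ is a triple $(i,f,f')$ with $1\le i\le m$, $f\in Q$ and $f'\in Q[f,i]$. Its \emph{type} is $(i,f_i,f'_i)$. A \emph{frame} of $Q$ is a set of forks containing exactly one of each type that occurs.
\end{definition}

A frame has at most $md^2$ forks. For the whole product, one is obtained by fixing a tuple and varying one coordinate at a time.

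\begin{lemma}\label{lem:chain}
A strictly decreasing chain of subalgebras of $B_1\times\dots\times B_m$ has at most $md^2$ members.
\end{lemma}

\begin{proof}
It suffices to show that subalgebras $Q'\subseteq Q$ with the same fork types are equal. Let $u\in Q$, and suppose $z\in Q'$ agrees with $u$ before position $i$. Choose a fork $(i,f,f')$ of $Q'$ of type $(i,z_i,u_i)$. Then $h(z,f,f')\in Q'$ agrees with $u$ up to and including position $i$. By induction $u\in Q'$.
\end{proof}

To \emph{search $Q[x,i]$ for a coloring $\chi$} means to find one member of $Q[x,i]$ of each color in $\chi(Q[x,i])$. The function \textsc{Search} in Algorithm~\ref{alg} attempts this with a frame and a \emph{trial operation} $g$. This is any family of Maltsev operations on $B_1,\dots,B_m$, and it need not preserve $Q$. The search \emph{fails} if it meets $z,f,f'\in Q$ with $g(z,f,f')\notin Q$.

A coloring $\varphi$ of $Q$ \emph{cuts out} a set $Q'\subseteq Q$ if $Q'$ is closed under $h$ and we can tell from $\varphi(x)$ whether $x\in Q'$. For $x\in Q'$ we then search $Q'[x,i]$ for a coloring $\chi$ of $Q$ as follows. We search $Q[x,i]$ for $(\varphi,\chi)$, delete the tuples outside $Q'$, and keep one tuple per value of $\chi$.

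The procedure \textsc{Cut} computes a frame of $Q'$. It searches $Q$ for $\varphi$ to find a member of $Q'$, and reports that $Q'$ is empty if none turns up. Otherwise, for each $i$, it searches $Q'$ for $\pr_i$. For each $f$ found it searches $Q'[f,i]$ for $\pr_i$, and outputs $(i,f,f')$ for each $f'$ found there.

\paragraph{Systems}
The algorithm solves auxiliary instances built from the relations $\cL_i(\alpha)$.

\begin{definition}[test, system]
A \emph{system} has a nonempty ordered set of variables and a sequence of tests. Each variable $w$ has a \emph{sort} $v(w)\in V$ and a \emph{domain} $B_w$, which is a subalgebra of $L(v(w))$. A \emph{test} has the form $(\alpha;w_1,\dots,w_i)$, where $v(w_1),\dots,v(w_i)$ are the first $i\ge1$ vertices of $\alpha$. An assignment $s\in\prod_wB_w$ \emph{passes} it if $(s_{w_1},\dots,s_{w_i})\in\cL_i(\alpha)$. If $i\ge2$, the shortened test $(\alpha;w_1,\dots,w_{i-1})$ must occur earlier in the sequence.
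\end{definition}

Let $S_j$ be the set of assignments that pass the first $j$ tests. It is closed under $h$, and membership in it is decided by prefix queries. Suppose $S_{j-1}\neq\emptyset$ and the $j$-th test is $(\alpha;w_1,\dots,w_i)$. Since the shortened test comes earlier,
\begin{equation}\label{eq:phi}
\varphi_j(s)=\bigl(\Next_\alpha(s_{w_1},\dots,s_{w_{i-1}}),\ s_{w_i}\bigr)
\end{equation}
is a coloring of $S_{j-1}$ with at most $d^2$ colors. Call a color $(E,a)$ \emph{good} if $a\in E$. The members of $S_j$ are those with a good color, so $\varphi_j$ cuts out $S_j$.

Given a trial operation on the domains, the procedure \textsc{Solve} starts from a frame of $S_0$ and applies \textsc{Cut} with $\varphi_1,\varphi_2,\dots$ in turn. It stops if some $S_j$ is empty.

The \emph{input system} has variables $V$, domains $L(v)$, and a test $(\alpha;v_1,\dots,v_i)$ for each hyperedge $\alpha=(v_1,\dots,v_r)$ and $i=1,\dots,r$. Its solutions are the homomorphisms.

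\paragraph{What the algorithm knows about $h$}
Let $T$ be the set of \emph{triples} $\tau=(v;a,b,c)$ with $v\in V$ and $a,b,c\in L(v)$. We treat $\tau$ as a variable of sort $v$. The tables of $h$ form an assignment $\bar h$ to these variables, with $\bar h_\tau=h_v(a,b,c)$.

For each $\tau$ we store a set $U_\tau$ and a partition $\theta_\tau$ of it. We write $A_\tau$ for the set of blocks. Some triples are marked \emph{known}, and for them we also store an operation table on $A_\tau$. We maintain the following invariants for each $\tau$ of sort $v$.
\begin{itemize}
\item[(I1)] $U_\tau$ is a subalgebra of $L(v)$ containing $\bar h_\tau$. It is $\{a\}$ if $\tau$ is $(v;a,b,b)$ or $(v;b,b,a)$.
\item[(I2)] $\theta_\tau$ is a congruence of $U_\tau$. If $|U_\tau|\ge2$, it has at least two blocks. If $|U_\tau|=1$, then $\tau$ is known. The table of a known triple is that of $h$ on $A_\tau$.
\item[(I3)] If $B$ is a block of $\theta_\tau$ and $a,b,c\in B$, then $U_{(v;a,b,c)}\subseteq B$.
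\end{itemize}
To \emph{reset} $\tau$ is to make $\theta_\tau$ discrete and to mark $\tau$ known exactly when $|U_\tau|=1$. Initially $U_\tau=L(v)$, except for the singletons required by (I1), and every triple is reset.

The data changes after a \emph{discovery} about an unknown triple $\tau$. There are three kinds.
\begin{itemize}
\item[(D1)] A proper subalgebra of $A_\tau$ that contains the block of $\bar h_\tau$. We replace $U_\tau$ by the union of the blocks in this subalgebra and reset $\tau$.
\item[(D2)] A congruence of $A_\tau$ that is neither discrete nor full. We merge blocks of $\theta_\tau$ accordingly.
\item[(D3)] The table of $h$ on $A_\tau$. We store it and mark $\tau$ known.
\end{itemize}
We then restore (I3). As long as some block $B$ and some $\sigma=(v;a,b,c)$ violate it, we replace $U_\sigma$ by $U_\sigma\cap B$ and reset $\sigma$.

\paragraph{Levels and lessons}
For $1\le k\le d$ let $T_k=\{\tau:|U_\tau|\le k\}$. The \emph{system of level $k$} has variables $T_k$, ordered with the known triples first, and domains $U_\tau$. Its sequence of tests $\Lambda_k$ is initially empty. Let $M_k$ be its solution set. Our last invariant is
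\begin{itemize}
\item[(I4)] The restriction of $\bar h$ to $T_k$ lies in $M_k$, for every $k$.
\end{itemize}

A subalgebra $B$ of $L(v)$ is \emph{$k$-small} if $|B|\le k$ and $U_{(v;a,b,c)}\subseteq B$ for all $a,b,c\in B$. All these triples then lie in $T_k$. By (I1), every $g\in M_k$ defines a Maltsev operation $(a,b,c)\mapsto g_{(v;a,b,c)}$ on $B$. So $g$ serves as a trial operation for any system with $k$-small domains.

Suppose a search in one of the sets $S_j$ of such a system fails at $z,f,f'$. Take a test $(\alpha;w_1,\dots,w_i)$ among the first $j$ that $g(z,f,f')$ does not pass. The resulting \emph{lesson} is the test
\[
(\alpha;\tau_1,\dots,\tau_i),\qquad \tau_l=\bigl(v(w_l);\,z_{w_l},f_{w_l},f'_{w_l}\bigr).
\]
We append it to $\Lambda_k$, preceded by its successive shortenings. This adds at most $N$ tests, however long the system that failed was.

\paragraph{An overview of the main loop}
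A \emph{round} computes $g_k\in M_k$ for $k=1,\dots,d$, and then solves the input system with $g_d$. A failure or a discovery ends the round early.

The function \textsc{Lift} computes $g_k$ from $g_{k-1}$. Let $S_j$ and $\varphi_j$ refer to the system of level $k$. Let $Q_j\subseteq\prod_{\tau\in T_k}A_\tau$ be the image of $S_j$ when each value is replaced by its block. For a tuple of blocks $t$, put
\[
S_j(t)=S_j\cap\prod_{\tau\in T_k}t_\tau ,\qquad \Phi_j(t)=\varphi_j\bigl(S_{j-1}(t)\bigr).
\]
Thus $S_j(t)$ is the solution set of the first $j$ tests over the domains $t_\tau$. We evaluate $\Phi_j(t)$ by one call to \textsc{Solve} and one search for $\varphi_j$, both with trial operation $g_{k-1}$.

On the sets $Q_j$ we use another trial operation, $\kappa$. If $\tau$ is known, $\kappa$ acts on $A_\tau$ by the stored table. Otherwise it acts as the \emph{discriminator}, the Maltsev operation that sends $(a,b,c)$ to $c$ if $a=b$ and to $a$ if $a\ne b$. The procedure \textsc{Inspect}, given in the proof of Claim~\ref{cl:inspect}, either confirms that $Q_j$ is closed under $\kappa$ or makes a discovery. For this reason the searches that use $\kappa$ skip the membership check in line~\ref{line:check}.

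\begin{algorithm}[ht]
\caption{Finding a homomorphism with prefix queries}\label{alg}
\begin{algorithmic}[1]
\Function{Main}{$\cG,L$}
  \State run Preprocessing and initialize the data
  \Loop
    \State $g_1\gets$ the only member of $\prod_{\tau\in T_1}U_\tau$ \label{line:start}
    \For{$k=2,\dots,d$}
      \State $g_k\gets$ \Call{Lift}{$k,g_{k-1}$}
    \EndFor
    \State run \textsc{Solve} on the input system with $g_d$
    \State \Return a tuple from the final frame, or ``none'' if the solution set is empty
    \Statex \hspace{3em}\emph{On a failure of some $g_k$:} add the lesson to $\Lambda_k$ and go to line~\ref{line:start}.
    \Statex \hspace{3em}\emph{On a discovery:} record it, restore (I3), empty all $\Lambda_k$, and go to line~\ref{line:start}.
  \EndLoop
\EndFunction
\Statex
\Function{Lift}{$k,g_{k-1}$}
  \State take a frame of $Q_0=\prod_{\tau\in T_k}A_\tau$, and let $J$ be the length of $\Lambda_k$
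  \For{$j=1,\dots,J$}
    \State compute a frame of $Q_j$ by \textsc{Cut} on $Q_{j-1}$, with $\Phi_j$ and $\kappa$
    \State run \textsc{Inspect} on $Q_j$, searching $Q_j$ through $Q_{j-1}$ and $\Phi_j$
  \EndFor
  \State take a tuple $t$ from the frame of $Q_J$
  \State \Return a member of $S_J(t)$, found by \textsc{Solve} with $g_{k-1}$
\EndFunction
\Statex
\Function{Search}{$F,g,x,i,\chi$} \Comment{$F$ is a frame of $Q\subseteq B_1\times\dots\times B_m$}
  \State $X\gets\{x\}$
  \For{$l=i,\dots,m$}
    \State $Y\gets\{g(z,f,f'): z\in X,\ (l,f,f')\in F,\ f_l=z_l\}$
    \State \textbf{if} one of these $g(z,f,f')$ is not in $Q$ \textbf{then} fail at $z,f,f'$ \label{line:check}
    \State $X\gets$ one member of $Y$ for each color in $\chi(Y)$
  \EndFor
  \State \Return $X$
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Example, a linear equation with scrambled labels:}
Let $Q$ be the solution set of $X_1+X_2=X_3$ over an abelian group, with the group elements renamed arbitrarily in each coordinate. We can still recover $h$ on the third coordinate. Given values $a_1,a_2,a_3$, choose $x,y,z\in Q$ that end in them and satisfy $x_1=y_1$ and $y_2=z_2$. Then $h(x,y,z)$ begins with $z_1,x_2$. Only one member of $Q$ begins this way, and its last entry must be $h(a_1,a_2,a_3)$. This is how \textsc{Inspect} makes discoveries of kind (D3).

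\section{Proofs and Analysis}\label{sec:proofs}

We now prove Theorem~\ref{thm:main}. The invariants hold initially. Correctness follows from the next lemma, which we prove through four claims. Lemma~\ref{lem:time} then bounds the running time.

\begin{lemma}\label{lem:round}
Suppose (I1)--(I4) hold when a round starts. Then the round ends with a correct answer, with a lesson that makes some $M_k$ strictly smaller, or with a discovery. In the last two cases (I1)--(I4) hold when the next round starts.
\end{lemma}

The first claim shows that a wrong trial operation can cause a failure, but never a wrong answer.

\begin{claim}\label{cl:search}
Unless a search fails, \textsc{Search}, \textsc{Cut} and \textsc{Solve} return correct results, whatever the trial operation.
\end{claim}

\begin{proof}
For \textsc{Search} we show that before step $l$,
\begin{equation}\label{eq:inv}
X\subseteq Q[x,i]\qquad\text{and}\qquad \bigcup_{z\in X}\chi(Q[z,l])=\chi(Q[x,i]).
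\end{equation}
This is clear for $l=i$. Since $g$ is Maltsev, each $y=g(z,f,f')$ formed in step $l$ agrees with $z$ before position $l$ and has $y_l=f'_l$. As there is no failure, $Y\subseteq Q[x,i]$.

Let $z\in X$ and $u\in Q[z,l]$. The frame has a fork of type $(l,z_l,u_l)$, and the corresponding $y\in Y$ satisfies $u\in Q[y,l+1]$. So \eqref{eq:inv} holds with $Y$ and $l+1$ in place of $X$ and $l$. If $y,y'\in Y$ have the same color, then $\chi(Q[y,l+1])$ and $\chi(Q[y',l+1])$ intersect. They are equal by Lemma~\ref{lem:rect}(a), with $\varphi$ the projection to the first $l$ coordinates. Hence keeping one tuple per color preserves \eqref{eq:inv}. For $l=m+1$ it says that $\chi(X)=\chi(Q[x,i])$.

Now let $\varphi$ cut out $Q'$. Membership in $Q'$ depends only on $\varphi$, so the emptiness test and the searches in $Q'$ are correct. Let $(i,u,u')$ be a fork of $Q'$. \textsc{Cut} finds some $f\in Q'$ with $f_i=u_i$. The sets $\pr_iQ'[f,i]$ and $\pr_iQ'[u,i]$ both contain $u_i$, so they are equal by Lemma~\ref{lem:rect}(a). Hence \textsc{Cut} finds $f'\in Q'[f,i]$ with $f'_i=u'_i$, and its output is a frame. The statement for \textsc{Solve} follows by induction on the tests, using \eqref{eq:phi}.
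\end{proof}

\begin{claim}\label{cl:lesson}
If $g\in M_k$ fails on a system with $k$-small domains, then adding the lesson removes $g$ from $M_k$ and preserves (I4).
\end{claim}

\begin{proof}
The values of $g$ at $\tau_1,\dots,\tau_i$ are the entries of $g(z,f,f')$ at $w_1,\dots,w_i$. So $g$ does not pass the lesson. The values of $\bar h$ there are the corresponding entries of $h(z,f,f')$, which lies in $S_j$ because $z,f,f'$ do. So $\bar h$ passes the lesson, and therefore also its shortenings.
\end{proof}

\begin{claim}\label{cl:inspect}
Let $Q$ be a subalgebra of $\prod_{\tau\in T_k}A_\tau$ that contains the tuple of blocks of $\bar h$. Suppose we have a member of $Q$ and can search any $Q[x,i]$ for the projection to one or two coordinates. Then with polynomially many searches and polynomial extra work we can either make a discovery or confirm that $Q$ is closed under $\kappa$.
\end{claim}

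\begin{proof}
Number the coordinates $1,\dots,m$, with the known ones first. Compute $\pr_wQ$ for every unknown $w$. If it is not all of $A_w$, we have (D1). So assume $\pr_wQ=A_w$ for every unknown $w$. By (I2) each of these sets has at least two elements.

Let $P_w$ be the projection of $Q$ to the first $w$ coordinates. If these are all known, then $P_w$ is closed under $\kappa$, because $\kappa=h$ there. We treat the unknown coordinates $w$ in increasing order, assuming that $P_{w-1}$ is closed under $\kappa$. Consider the following partitions of $A_w$.
\begin{itemize}
\item For $0\le l<w$, the blocks of $\beta_l$ are the sets $\pr_wQ[x,l+1]$ with $x\in Q$. These are the values possible at $w$ once the first $l$ coordinates are fixed.
\item For $1\le l<w$, the blocks of $\gamma_l$ are the sets $\{x_w:x\in Q,\ x_l=b\}$ with $b\in\pr_lQ$.
\end{itemize}
They are congruences by Lemma~\ref{lem:rect}(c). To compute $\beta_l$, choose for each $a\in A_w$ some $x\in Q$ with $x_w=a$, and search $Q[x,l+1]$ for $\pr_w$. To compute $\gamma_l$, search $Q$ for $(\pr_l,\pr_w)$. If one of these congruences is neither discrete nor full, we have (D2). Assume this does not happen.

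If $\beta_{w-1}$ is full, then $P_w=P_{w-1}\times A_w$ is closed under $\kappa$, and we move on. Otherwise let $l$ be least such that $\beta_l$ is discrete. Since $\beta_0$ is full, we have $l\ge1$ and $\beta_{l-1}$ is full.

\medskip\noindent\textbf{Case a.} $\gamma_l$ is discrete.
Then we have computed a surjection $\rho:\pr_lQ\to A_w$ with $x_w=\rho(x_l)$ for all $x\in Q$. It commutes with $h$, because $Q$ is a subalgebra. If $l$ is known, we carry its table over by $\rho$ and obtain (D3) for $w$.

If $l$ is unknown, then $\rho$ is a coloring of $A_l$ with at least two colors. If it is not injective, its congruence gives (D2) for $l$. If it is injective, it is a bijection, and bijections commute with the discriminator. Then $P_w=\{(p,\rho(p_l)):p\in P_{w-1}\}$ is closed under $\kappa$, and we move on.

\medskip\noindent\textbf{Case b.} $\gamma_l$ is full.
We compute $h(a_1,a_2,a_3)$ for arbitrary $a_1,a_2,a_3\in A_w$, which gives (D3). Find $y\in Q$ with $y_w=a_2$. Since $\beta_{l-1}$ is full, we can find $x\in Q[y,l]$ with $x_w=a_1$. Since $\gamma_l$ is full, we can find $z\in Q$ with $z_l=y_l$ and $z_w=a_3$. By the Maltsev identities, $u=h(x,y,z)$ satisfies
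\[
u\in Q[z,l],\qquad u_l=x_l,\qquad u_w=h(a_1,a_2,a_3).
\]
Since $\beta_l$ is discrete, the first two conditions determine $u_w$. One search of $Q[z,l]$ for $(\pr_l,\pr_w)$ finds this value.

\medskip
If no discovery is made, we reach $P_m=Q$, which is then closed under $\kappa$.
\end{proof}

\begin{claim}\label{cl:lift}
Let $k\ge2$ and $g_{k-1}\in M_{k-1}$. Then \textsc{Lift} returns a member of $M_k$, makes a discovery, or meets a failure of $g_{k-1}$ on a system with $(k-1)$-small domains.
\end{claim}

\begin{proof}
Let $\tau\in T_k$. By (I2) each block of $\theta_\tau$ has at most $k-1$ elements, so by (I3) it is $(k-1)$-small. Thus $g_{k-1}$ is a trial operation for every system defining a set $S_j(t)$. Assume that it never fails and that no discovery is made. By Claim~\ref{cl:search}, all values $\Phi_j(t)$ are computed correctly.

Each $Q_j$ is the image of $S_j$ under a coloring. By (I4) it is a subalgebra that contains the tuple of blocks of $\bar h$. Apply Lemma~\ref{lem:rect}(b) to $S_{j-1}$, with $\varphi$ the map to blocks and $\chi=\varphi_j$. It shows that $\Phi_j$ is a coloring of $Q_{j-1}$ with at most $d^2$ colors. A tuple $t\in Q_{j-1}$ lies in $Q_j$ exactly when $\Phi_j(t)$ contains a good color. So $\Phi_j$ cuts out $Q_j$.

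We show by induction that we have a frame of $Q_j$ and that $Q_j$ is closed under $\kappa$. Both hold for the product $Q_0$. If they hold for $Q_{j-1}$, then searches in $Q_{j-1}$ with $\kappa$ cannot fail. By Claim~\ref{cl:search}, the searches in $Q_j$ are correct and \textsc{Cut} returns a frame of $Q_j$. That claim asks $\Phi_j$ to be compatible with $h$ only, and not with $\kappa$. By Claim~\ref{cl:inspect}, $Q_j$ is closed under $\kappa$.

Finally, $t\in Q_J$ means that $S_J(t)$ is nonempty. So \textsc{Solve} finds a member of $S_J(t)\subseteq M_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By (I1), $g_1$ is the restriction of $\bar h$ to $T_1$, so $g_1\in M_1$. By Claim~\ref{cl:lift}, the round reaches some $g_d\in M_d$ unless a failure or a discovery occurs. The lists $L(v)$ are $d$-small. Hence \textsc{Solve} on the input system either fails or, by Claim~\ref{cl:search}, answers correctly. Every failure is covered by Claim~\ref{cl:lesson}, and it does not affect (I1)--(I3).

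Recording a discovery preserves (I1) and (I2), by the definitions of (D1)--(D3). When we restore (I3), the block $B$ is a subalgebra containing $a,b,c$, so it contains $\bar h_\sigma$. Therefore $U_\sigma\cap B$ is a subalgebra containing $\bar h_\sigma$, and (I1) and (I2) persist. Each such step shrinks a set $U_\sigma$, so (I3) holds after at most $d|T|$ steps. Finally, (I4) holds because all $\Lambda_k$ have been emptied.
\end{proof}

\begin{lemma}\label{lem:time}
On an instance with a Maltsev list polymorphism, Algorithm~\ref{alg} runs in time polynomial in $N$ and $d$.
\end{lemma}

\begin{proof}
Put $K=|T|d^2\le nd^5$. We first count rounds. Each $U_\tau$ takes at most $d$ different values. While it has a given value, there are at most $d-2$ discoveries of kind (D2) about $\tau$, and at most one of each other kind. So there are at most $K$ discoveries in all.

Between discoveries the sets $U_\tau$ and $T_k$ do not change. Each lesson of level $k$ replaces $M_k$ by a proper subalgebra, which is nonempty by (I4). By Lemma~\ref{lem:chain} there are at most $K$ lessons per level in such a period. Hence there are at most $(K+1)(dK+1)$ rounds. Moreover, every system that occurs has at most $|T|$ variables and at most $NK$ tests. These bounds do not depend on the level.

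Now consider one round. Every coloring passed to \textsc{Search} consists of at most one of the maps $\varphi_j,\Phi_j$ and at most two projections. It has at most $d^4$ colors, so a search forms at most $|T|d^5$ tuples. \textsc{Cut} and \textsc{Inspect} make polynomially many searches. Inside \textsc{Solve}, colors and membership are evaluated directly by prefix queries, so \textsc{Solve} takes polynomial time.

\textsc{Lift} makes at most $NK$ calls each to \textsc{Cut} and \textsc{Inspect}. Each evaluation of $\Phi_j$ costs one call to \textsc{Solve} and one search for $\varphi_j$. These read the stored table $g_{k-1}$ and never call \textsc{Lift}. Thus calls are nested to a constant depth, and \textsc{Lift} takes polynomial time with an exponent independent of $k$. A round consists of at most $d-1$ calls to \textsc{Lift}, one call to \textsc{Solve}, and an update that takes polynomial time.
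\end{proof}

Lemmas~\ref{lem:round} and~\ref{lem:time} together prove Theorem~\ref{thm:main}.

\section{The Maltsev Condition Is Necessary for Prefix Queries}

In this section algebras are members of $\cV$ and need not be Maltsev.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose every finite member of $\cV$ has a Maltsev term. For a $\cV$-instance, take such a term for the product of the vertex lists. It defines a Maltsev list polymorphism, so Theorem~\ref{thm:main} applies.

Now let $A\in\cV$ be finite with no Maltsev term. We begin with Maltsev's classical construction (see \cite{BS}). Let $F\in\cV$ be the finite algebra of binary term operations of $A$. It is generated by the two projections $p$ and $q$. Put $d=|F|$, and let $P$ be the subalgebra of $F^2$ generated by $(p,p)$, $(q,p)$ and $(q,q)$. If $(p,q)$ were in $P$, some term $t$ would satisfy $t(p,q,q)=p$ and $t(p,p,q)=q$, and it would be a Maltsev term of $A$. So $(p,q)\notin P$.

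Let $Z=\{c\in F:F\times\{c\}\subseteq P\}$. By idempotence, $Z$ is closed under the operations, and $(p,p),(q,p)$ generate $F\times\{p\}$. Thus $Z$ is a subalgebra with $p\in Z$ and $q\notin Z$.

Our instances have vertices $v_1,\dots,v_{m+1}$, all with list $F$. One hyperedge is $(v_{m+1})$, with list $\{q\}$. The other is $(v_1,\dots,v_{m+1})$. Its list is either $R_0=F^m\times Z$ or, for permutations $\pi=(\pi_1,\dots,\pi_m)$ of the set $F$,
\[
R_\pi=\{(a_1,\dots,a_m,c):(\pi_i(a_i),c)\in P\text{ for all }i\le m\}.
\]
These are $\cV$-instances. For $R_0$ this is clear. For $R_\pi$, give $L(v_i)$, $i\le m$, the operations that make $\pi_i$ an isomorphism onto $F$. The instance with $R_0$ has no homomorphism. The instance with $R_\pi$ has one, namely $(\pi_1^{-1}(q),\dots,\pi_m^{-1}(q),q)$.

We have $R_0\subseteq R_\pi$, and every word of length at most $m$ is a prefix in both. So the only queries that distinguish them are the words $(a_1,\dots,a_m,c)\in R_\pi$ with $c\notin Z$. For such a $c$, at most $d-1$ elements $b$ have $(b,c)\in P$. Choose the $\pi_i$ independently and uniformly. Then a fixed query distinguishes $R_\pi$ from $R_0$ with probability at most $(1-1/d)^m\le e^{-m/d}$.

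Consider an algorithm that makes at most $\ell$ queries. Fix its random bits and follow its run on $R_0$. With probability at least $1-\ell e^{-m/d}$ over $\pi$, the run on $R_\pi$ is the same. So its acceptance probabilities on $R_0$ and on a random $R_\pi$ differ by at most $\ell e^{-m/d}$. They must differ by at least $1/3$, and hence $\ell\ge e^{m/d}/3$.
\end{proof}

The two-element majority algebra and the two-element semilattice have only monotone term operations, so neither has a Maltsev term. Thus Theorem~\ref{thm:main} becomes false if ``Maltsev'' is replaced by majority, semilattice or weak near unanimity. Nor can prefix queries be weakened to membership queries. A list with at most one tuple is closed under every Maltsev operation, and deciding whether it is empty takes exponentially many membership queries.

\section{An Open Problem on Recovering the Polymorphism}

The last trial operation $g_d$ has only been tested on the tuples that the algorithm met, and we do not claim that it is a polymorphism. Theorem~\ref{thm:rec} obtains a true polymorphism because deterministic automata allow us to test preservation. Prefix queries offer no obvious test of this kind.

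\begin{problem}
Suppose an instance admits a Maltsev list polymorphism. Can one be computed from prefix queries in time polynomial in $N$ and $d$?
\end{problem}

\end{document}
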